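\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\diam}{diam}

\title{Approximate Ranking Needs Fewer Physics Queries Than Solving\\
in Strongly Monotone and Nonexpansive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference-free ranking of surrogate predictions pays off only if it costs less than computing the reference. We count the physics queries needed to order $N$ candidates correctly up to a factor $\alpha$ in their errors. For strongly monotone Lipschitz equations with large condition number $\kappa$, in Euclidean spaces of unrestricted dimension, the deterministic complexity is
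\[
\kappa\log\frac{\alpha^2+1}{\alpha^2-1}+\min\{N,\sqrt\kappa\log N\}.
\]
The first term is sharp up to constants and the second up to powers of $\log\kappa$. No symmetry or energy is assumed, and the lower bound allows exact linearized solves. Halving the error of the best candidate takes $\Omega(\kappa)$ queries, whereas ranking with $\alpha\ge\kappa^{1/4}$ takes $O(\sqrt\kappa\log N)$. For an evolution with $T$ time steps that are nonexpansive in a Hilbert norm, with errors measured uniformly in time, we rank any library using $O(N+T\alpha^{-1/2}\log^6(N\alpha))$ steps of the simulator. This can be a vanishing fraction of one residual evaluation. Here $\Omega(\min\{T,N+T/\alpha\})$ steps are necessary, which is sharp for bounded $N$.
\end{abstract}

\section{Introduction}

A scientific workflow often holds several learned predictions for the same physical input and has no reference solution with which to compare them. Liang and Liu~\cite{LL} observed that, under a squared Hilbert loss, all comparisons among $N$ predictions depend on at most $N-1$ coordinates of the hidden solution. They estimated these coordinates by linearizing the governing equation at one anchor and scoring every candidate against the corrected state. The resulting rankings were very accurate in their experiments.

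Their reduction concerns information rather than cost. The correction is a full-state linearized solve, and for an evolution equation it visits every time step. A sequential variant reported in their supplement gave no saving. The anchor can also fail: in one library, two outliers reduced exact selection to 67 of 240 inputs. We therefore ask whether a ranking that is guaranteed for every library can be obtained with less physics than a solve.

Earlier work addresses neighbouring questions. Goal-oriented estimators and residual correctors rely on primal or adjoint solves~\cite{BR,Cao}, and query lower bounds for solving are well developed~\cite{NY,DEM}. Algorithms with several predictions aim to start a solver from the best one~\cite{Dinitz,SB}. The closest quantitative results concern optimization on the $\ell_1$ ball under Euclidean smoothness~\cite{Loginov,MR}. In particular, Loginov et al.~\cite{Loginov} combine extragradient cuts with Steiner points to reach gap $\widetilde O(n^{-2})$ in $n$ queries for monotone variational inequalities, and they prove a matching deterministic bound. The factor $\sqrt\kappa$ below has the same geometric origin. Their solution lies in a known polytope, however, and their hard monotone operator is affine, so one Jacobian reveals it. Our library is arbitrary, the solution lies at an unknown distance from it, and the guarantee is relative to that distance. For trajectories, the nearest idea is refereed delegation~\cite{CRR}, in which a referee checks one step where two claimed computations diverge. That argument needs one claim to be exact.

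We determine the deterministic query complexity of ranking for strongly monotone equations, up to logarithms in one of its two terms. The algorithm moves the anchor adaptively and turns every response into certified lower bounds on all candidate errors. We then show that for nonexpansive dynamics a library can be ranked while most time steps are never evaluated. In both settings the saving comes from the tolerance $\alpha$: when $\alpha$ is a fixed constant, ranking has the same worst-case order of cost as improving on the best candidate.

\section{Results}

Throughout, $u$ is the hidden solution, $v_1,\dots,v_N$ are the candidates, $N\ge2$, and
\[
d_i=\norm{v_i-u},\qquad d_*=\min_i d_i .
\]
For $\alpha>1$, an ordering is \emph{$\alpha$-correct} if $d_i\le\alpha d_j$ whenever $i$ precedes $j$. Our upper bounds produce such an ordering. Our lower bounds apply even to selecting one index with $d_i\le\alpha d_*$. We count only queries to the physics. The letters $c$ and $C$ denote positive absolute constants.

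\subsection{A coarse proxy determines an approximate ranking}

Both algorithms end with the shared scoring rule of~\cite{LL}.

\begin{proposition}[Proxy accuracy sufficient for ranking]\label{prop:proxy}
In any normed space, if
\begin{equation}\label{eq:proxy}
\norm{q-u}\le\tfrac12(\alpha-1)d_*,
\end{equation}
then ordering the candidates by $\norm{v_i-q}$ is $\alpha$-correct.
\end{proposition}

\begin{proof}
If $\norm{v_i-q}\le\norm{v_j-q}$, then $d_i\le d_j+2\norm{q-u}\le\alpha d_j$.
\end{proof}

For $\alpha>3$, the proxy may be worse than the best candidate. For a $1$-Lipschitz task map, the same argument shows that scoring in task space misorders task errors by at most $(\alpha-1)d_*$.

\subsection{The cost of ranking splits into a resolution term and a search term}

Let $F(u)=0$, where $F:\mathbb R^n\to\mathbb R^n$ satisfies
\begin{equation}\label{eq:class}
\ip{F(x)-F(y)}{x-y}\ge\norm{x-y}^2,\qquad
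\norm{F(x)-F(y)}\le\kappa\norm{x-y}.
\end{equation}
The operator need not be a gradient, so transport and other nonsymmetric terms are allowed. A \emph{residual query} returns $F(x)$. A \emph{local query} returns the germ of $F$ at $x$. It includes the full Jacobian wherever that exists, and hence an exact linearized solve at the anchor $x$.

Let $\Cost(N,\kappa,\alpha)$ be the least number of residual queries with which a deterministic algorithm, given $\kappa$, finds an $\alpha$-correct ordering for every dimension, every library and every $F$ satisfying Eq.~\eqref{eq:class}.

\begin{theorem}[Query complexity of certified ranking]\label{thm:steady}
Let $\kappa\ge2880$, $N\ge2$ and $\alpha>1$, and put
$\mathcal R=\kappa\log\frac{\alpha^2+1}{\alpha^2-1}$. Then
\[
c\left(\mathcal R+\min\Bigl\{N,\frac{\sqrt\kappa\log N}{\log\kappa}\Bigr\}\right)
\le\Cost(N,\kappa,\alpha)\le
C\left(\mathcal R+\min\bigl\{N\log^2\kappa,\sqrt\kappa\log N\bigr\}\right).
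\]
The upper bound is attained by computing a proxy that satisfies Eq.~\eqref{eq:proxy}. The lower bound holds for deterministic selection with local queries. Its term $c\mathcal R$ also holds for randomized selection with local queries and success probability $2/3$.
\end{theorem}

The resolution term $\mathcal R$ is the cost of comparing two candidates. It has order $\kappa/\alpha^2$ for $\alpha\ge2$ and order $\kappa\log(1/(\alpha-1))$ as $\alpha\downarrow1$. The remaining term is the cost of searching the library, and it does not depend on $\alpha$.

By Proposition~\ref{prop:proxy}, producing a state with error $d_*/2$ requires $\Omega(\kappa)$ queries. For libraries of size polynomial in $\kappa$, ranking with $\alpha\ge\kappa^{1/4}$ is therefore quadratically cheaper, up to a logarithm. The search term also limits every deterministic anchor rule. No bounded number of anchors, even with an exact linearized solve at each, guarantees a finite factor for all $N$ and $\kappa$.

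We prove the upper bound next. The hard instances are constructed in Methods.

\subsection{Adaptive anchors certify all comparisons at once}

The physical response is an extragradient pair~\cite{Korpelevich}, used as a cut as in~\cite{SS,Loginov}. If an evaluated residual vanishes we have found $u$, so we assume that this never happens.

\begin{lemma}[Two residuals confine the solution to a cone]\label{lem:cone}
Let $y=x-F(x)/(2\kappa)$, $g=F(y)$, $\hat g=g/\norm g$ and $r=1/(2\sqrt\kappa)$. Then $u$ lies in the closed convex cone
\[
\mathcal C(x)=\{w:\ip{\hat g}{x-w}\ge r\norm{x-w}\},
\]
and $\norm{x-g/(2\kappa)-u}^2\le(1-1/(4\kappa))\norm{x-u}^2$.
\end{lemma}

\begin{proof}
The Lipschitz bound gives $\norm{y-u}\ge\norm{x-u}/2$ and $\norm{g-F(x)}\le\norm{F(x)}$. The latter implies $\ip g{F(x)}\ge\norm g^2/2$. Hence
\[
\ip g{x-u}=\ip g{y-u}+\frac{\ip g{F(x)}}{2\kappa}
\ge\frac{\norm{x-u}^2}4+\frac{\norm g^2}{4\kappa}.
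\]
The first claim follows from the arithmetic--geometric mean inequality, and the second by expanding the square.
\end{proof}

The algorithm places exponential weights~\cite{LW} on unresolved pairs. It finishes with a minimum-distance choice of the kind used in hypothesis selection~\cite{DL}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:steady}]
Fix $\lambda\ge4$. We first find a candidate with error at most $4\sqrt\lambda\,d_*$.

\emph{Certificates.} Let $K$ be the intersection of the cones obtained so far, initially the whole space. Let $w_i$ be the projection of $v_i$ onto $K$, and put
\[
E_i=\norm{v_i-w_i}^2+b_i^2 .
\]
In the first variant of the algorithm, $b_i=0$. In the second, we spend $N$ queries to set $b_i=\norm{F(v_i)}/\kappa\in[d_i/\kappa,d_i]$. Since $u\in K$, both variants satisfy $E_i\le2d_i^2$.

For each pair $e=\{i,j\}$ with $R_e=\norm{v_i-v_j}>0$, define
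\[
P_e=\lambda(E_i+E_j)/R_e^2,
\]
and call the pair \emph{open} while $P_e<1/2$. For an open pair,
$\norm{v_i-w_i}+\norm{v_j-w_j}\le R_e/\sqrt\lambda\le R_e/2$. Thus $\norm{w_i-w_j}\ge R_e/2$, and
\begin{equation}\label{eq:nu}
\nu_e(x):=\bigl(\norm{x-w_i}^2+\norm{x-w_j}^2\bigr)^{1/2}\ge R_e/\sqrt8
\quad\text{for every }x.
\end{equation}

\emph{One step.} Put $L=2\log N$ and give the open pairs probabilities $p_e\propto\exp(-LP_e)$. Choose an anchor $x$ minimizing the smooth coercive function $\sum_ep_e\nu_e$, and intersect $K$ with $\mathcal C(x)$. Repeat until no pair is open. Each anchor satisfies
\begin{equation}\label{eq:stationary}
\sum_{e=\{i,j\}}p_e\,\frac{(x-w_i)+(x-w_j)}{\nu_e(x)}=0 .
\end{equation}

Let $s_i$ be the distance from $w_i$ to $\mathcal C(x)$ before the update. The cone contains $x$ and is a sublevel set of a $2$-Lipschitz function, so
\[
\tfrac12\bigl(r\norm{x-w_i}-\ip{\hat g}{x-w_i}\bigr)\le s_i\le\norm{x-w_i}.
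\]
Put $t_e=(s_i^2+s_j^2)^{1/2}/\nu_e(x)\in[0,1]$. By Eq.~\eqref{eq:stationary}, the terms containing $\hat g$ cancel on averaging, whatever the response may be. Therefore
\begin{equation}\label{eq:meancut}
\sum_ep_et_e\ge\frac r{2\sqrt2}\sum_ep_e\frac{\norm{x-w_i}+\norm{x-w_j}}{\nu_e(x)}\ge\frac r3 .
\end{equation}
The new projection $w_i^+$ lies in $K\cap\mathcal C(x)$. The projection inequality for $K$ shows that $E_i$ increases by at least $\norm{w_i^+-w_i}^2\ge s_i^2$. By Eq.~\eqref{eq:nu}, the increase $\delta_e$ of $P_e$ satisfies $\delta_e\ge\lambda t_e^2/8$.

\emph{Counting steps.} Define the gain of a step as $\Gamma=\sum_ep_e\min\{1,L\delta_e\}$. The sum of $\exp(-LP_e)$ over open pairs starts below $e^L$ and exceeds $e^{-L/2}$ while any pair is open. Since $e^{-z}\le1-\frac12\min\{1,z\}$ for $z\ge0$, a step multiplies this sum by at most $e^{-\Gamma/2}$. All steps before the last thus have total gain at most $3L$, and the total gain is at most $4L$.

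Call a pair \emph{saturated} in a step if $L\delta_e>1$. If the unsaturated pairs contribute at least $r/6$ to the left side of Eq.~\eqref{eq:meancut}, then Cauchy--Schwarz gives $\Gamma\ge(L\lambda/8)(r/6)^2$. There are $O(\kappa/\lambda)$ such steps. In every other step the saturated pairs have probability at least $r/6$, because $t_e\le1$. Then $\Gamma\ge r/6$, so there are $O(\sqrt\kappa\log N)$ steps of this second kind.

In the second variant we can count those steps differently. A saturated pair has $\delta_e>2P_e/L$, so $E_i$ or $E_j$ grows by a factor of at least $1+2/L$. As $d_i^2/\kappa^2\le E_i\le2d_i^2$, this happens $O(L\log\kappa)$ times for each candidate. The better variant therefore uses
\[
O\bigl(\kappa/\lambda+\min\{N\log N\log\kappa,\sqrt\kappa\log N\}\bigr)
\]
queries. We may replace $N\log N\log\kappa$ by $N\log^2\kappa$, since for $N>\kappa$ we have $\sqrt\kappa\log N\le N$.

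\emph{The proxy.} Let $k$ minimize $E_k$ at termination, and let $i$ be a best candidate. No pair is open, so
\[
\norm{v_k-v_i}^2\le2\lambda(E_k+E_i)\le4\lambda E_i\le8\lambda d_*^2 .
\]
Hence $d_k\le4\sqrt\lambda\,d_*$. If $\alpha\ge17$, take $\lambda=(\alpha-1)^2/64$ and $q=v_k$. Then $\kappa/\lambda=O(\mathcal R)$. If $\alpha<17$, take $\lambda=4$ and apply the contraction in Lemma~\ref{lem:cone} to $v_k$ until the error bound has fallen by the factor $16/(\alpha-1)$. This also costs $O(\mathcal R)$. In both cases Eq.~\eqref{eq:proxy} holds.
\end{proof}

\subsection{Trajectories can be ranked without simulating most time steps}

For an evolution problem, a single residual evaluation already visits every time step. We therefore count the steps themselves. Let
\[
u(t)=\Phi_t(u(t-1)),\qquad t=1,\dots,T,
\]
where each $\Phi_t$ is a nonexpansive map of a real Hilbert space and $u(0)$ is known. A query returns $\Phi_t(x)$ for a chosen $t$ and $x$, so a reference solve costs $T$. The candidates are trajectories with $v_i(0)=u(0)$, and
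\[
d_i=\max_t\norm{v_i(t)-u(t)}.
\]

\begin{theorem}[Ranking with a fraction of one simulation]\label{thm:time}
In this setting, a deterministic algorithm finds an $\alpha$-correct ordering with at most
\[
C\min\left\{T,\ N+\frac{NT}{\alpha},\ N+\frac{T\log^6(N\alpha)}{\sqrt\alpha}\right\}
\]
queries. Every randomized algorithm that selects an index with $d_i\le\alpha d_*$ with probability $2/3$ needs $c\min\{T,N+T/\alpha\}$ queries in the worst case, even on the real line.
\end{theorem}

The second upper bound comes from pairwise tests and is optimal for bounded $N$. The third removes the multiplicative factor $N$, because one short simulation is shared by the whole library. By contrast, estimating the error of even one candidate within a finite factor requires $\Omega(T)$ queries (Methods).

Bounded growth is also allowed. If each $\Phi_t$ is $e^{\Lambda/T}$-Lipschitz, rescale the state at time $t$ by $e^{-\Lambda t/T}$. The same algorithm then returns an $e^\Lambda\alpha$-correct ordering in the original norm.

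\paragraph{Tests.}
A \emph{test} on a window $[a,b]$ from a state $x$ computes $y=\Phi_b\circ\dots\circ\Phi_{a+1}(x)$. At tolerance $\varepsilon$, it \emph{rejects} candidate $i$ if
\begin{equation}\label{eq:reject}
\norm{v_i(b)-y}>\norm{v_i(a)-x}+2\varepsilon .
\end{equation}
Since $\norm{u(b)-y}\le\norm{u(a)-x}$, rejection certifies $d_i>\varepsilon$. If $\norm{v_i(t)-v_j(t)}$ grows by more than $4\varepsilon$ over the window, the test from $v_i(a)$ rejects $i$ or $j$. We call this a \emph{pair test}.

Let $M=2^L$ be the least power of two that is at least $N\alpha$. The grid times $t_k=\lfloor kT/M\rfloor$ divide time into $M$ \emph{cells}, some of which may be empty. We write $|J|$ for the number of cells in a window $J$, counting part of a cell as one. A test on $J$ costs at most $|J|T/M+1$ queries.

\subsection{Growth in variance forces a rejection}

The difficulty in sharing a test is that the growth of a library may be carried by a few candidates, while contraction elsewhere conceals it. A window of minimal length limits this contraction.

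Let $S$ be a set of candidate trajectories of diameter at most one, and let $\mu$ be a probability distribution with full support on $S$. Define
\[
m(t)=\sum_i\mu_iv_i(t),\qquad
\psi_i(t)=\norm{v_i(t)-m(t)}^2,\qquad
V(t)=\sum_i\mu_i\psi_i(t).
\]
For a window $J=[a,b]$, write $[V]_J=V(b)-V(a)$, and similarly $[\psi_i]_J$. The \emph{mean test} on $J$ starts from $m(a)$.

\begin{lemma}[A productive shared test]\label{lem:window}
Let $0<\varepsilon\le1/10$ and $\theta=10\varepsilon$. Let $I$ be a grid window with $[V]_I\ge\theta$ that has no proper grid subwindow with this property. Then at least one of the following holds.
\begin{enumerate}
\item The mean test on some cell of $I$ rejects a candidate, whatever its outcome.
\item We have $|I|\ge2$, and the mean test on some subwindow $J$ rejects $\mu$-mass at least
$\dfrac{\sqrt\theta\,|J|}{100(L+1)|I|}$, whatever its outcome.
\end{enumerate}
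\end{lemma}

\begin{proof}
Write $I=[a_0,b_0]$. By minimality, $V(a_0)\le V(t)<V(a_0)+\theta$ at all grid times of $I$ before $b_0$. Consequently $[V]_J>-\theta$ for every grid subwindow $J$.

Bisect $I$ recursively down to its cells. For each window $J=[a,b]$ of this tree, choose a hypothetical outcome $y_J$ that minimizes the rejected mass. Let $D_J$ be the rejected set, $k_J=\mu(D_J)$ and $\Delta_J=\norm{y_J-m(b)}$.

Suppose that both alternatives fail. Then $D_J$ is empty for each cell. The tree has at most $L+1$ levels, so
\begin{equation}\label{eq:smallmass}
\sum_Jk_J\le\sqrt\theta/100 .
\end{equation}
For $i\notin D_J$, squaring the negation of Eq.~\eqref{eq:reject} and using $\psi_i\le1$ gives
\[
[\psi_i]_J-2\ip{v_i(b)-m(b)}{y_J-m(b)}+\Delta_J^2\le\theta/2 .
\]
Sum over $i\notin D_J$ with weights $\mu_i$. The vector $\sum_{i\notin D_J}\mu_i(v_i(b)-m(b))$ has norm at most $k_J$, since the full sum vanishes. Moreover $(1-k_J)\Delta_J^2-2k_J\Delta_J\ge\Delta_J^2/4-4k_J^2$. We obtain
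\begin{equation}\label{eq:balance}
[V]_J+\frac{\Delta_J^2}4\le\frac\theta2+4k_J^2+\sum_{i\in D_J}\mu_i[\psi_i]_J .
\end{equation}

We prove by induction from the cells upward that the right side is less than $\theta$. Together with $[V]_J>-\theta$, this also gives $\Delta_J\le3\sqrt\theta$. For a cell the claim is immediate.

For a larger $J$, consider a proper descendant $J'$ and a candidate $i\notin D_{J'}$. The distance $\sqrt{\psi_i}$ grows over $J'$ by at most $\Delta_{J'}+2\varepsilon\le4\sqrt\theta$. Hence $[\psi_i]_{J'}\le8\sqrt\theta$. Now fix $i\in D_J$ and keep bisecting those windows in which $i$ is rejected. This partitions $J$ into windows in which $i$ is not rejected. Their number is at most twice the number of tree windows in which it is rejected. By Eq.~\eqref{eq:smallmass},
\[
\sum_{i\in D_J}\mu_i[\psi_i]_J\le16\sqrt\theta\sum_{J'}k_{J'}\le0.16\,\theta .
\]
This completes the induction. Applied to $J=I$, it gives $[V]_I<\theta$, a contradiction.
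\end{proof}

The guaranteed mass $k_J$ depends only on the library, so a productive test can be identified without queries. We next use such tests to shrink the surviving set.

\begin{lemma}[Halving the diameter]\label{lem:halve}
Let $A\ge1280L$, and let $S$ have diameter at most $R>0$. There is a deterministic sequence of tests at tolerance $R/A$, each rejecting a new candidate, after which the remaining set is empty or has diameter at most $R/2$. The tests on more than one cell use $O(ML^5/\sqrt A)$ cells in total.
\end{lemma}

\begin{proof}
Scale so that $R=1$, and put $\varepsilon=1/A$, $\theta=10\varepsilon$ and $\eta=1/(64L)$. Let $\rho(t)$ be the squared radius of the smallest ball containing the surviving states at time $t$. Rejections can only decrease it, and $\rho(0)=0$.

For $k=1,\dots,M$ in order, we enforce $\rho(t_k)\le\eta\,\beta(k)$, where $\beta(k)\le L$ is the number of ones in the binary expansion of $k$. Let $k'$ be obtained from $k$ by deleting its lowest one, and put $n=k-k'$. We already have $\rho(t_{k'})\le\eta(\beta(k)-1)$.

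With $\lambda=2\log N/\eta$ and $S$ the current set of survivors, define
\[
\Psi=\min_x\log\sum_{i\in S}\exp\bigl(\lambda\norm{v_i(t_k)-x}^2\bigr).
\]
Let $\mu$ be proportional to the summands at the minimizer. Stationarity shows that the minimizer is $m(t_k)$. Thus $\Psi$ equals $\lambda V(t_k)$ plus the entropy of $\mu$. Since $\Psi\ge\lambda\rho(t_k)$, we get $V(t_k)\ge\rho(t_k)-\eta/2$. Also $V(t_{k'})\le\rho(t_{k'})$.

As long as the required bound fails, $V$ therefore grows by at least $\eta/2$ on $[t_{k'},t_k]$. Divide this window into $s=\lfloor\eta/(2\theta)\rfloor\ge1$ parts of at most $\lceil n/s\rceil$ cells each. One part has growth at least $\theta$ and contains a minimal window $I$. Perform the test supplied by Lemma~\ref{lem:window}, remove the rejected candidates and recompute $\mu$.

In the second alternative of that lemma, $2\le|I|\le2n/s=O(nL\varepsilon)$. The test then rejects mass at least $c|J|/(nL^2\sqrt\varepsilon)$. Removing $\mu$-mass $z$ lowers $\Psi$ by at least $z$, as one sees by keeping $x$ fixed. While survivors remain,
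$0\le\Psi\le\lambda+\log N=O(L^2)$. The tests of this kind for a given $k$ thus use $O(nL^4\sqrt\varepsilon)$ cells. Since $\sum_k(k-k')=O(ML)$, the stated total follows.

The radius is now at most $1/8$ at every grid time. Suppose that it exceeds $1/4$ at an intermediate time $t$. Test from the centre at the preceding grid time up to $t$. All candidates that pass lie in a ball of radius $1/8+2\varepsilon\le1/4$, so at least one is rejected. Repeating these single-cell tests gives diameter at most $1/2$.
\end{proof}

It remains to limit the number of halvings, although the library may contain many widely separated scales.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:time}]
Put $A=(\alpha-3)/2$. By Proposition~\ref{prop:proxy}, it suffices to find a candidate with error at most $(1+A)d_*$. If $\alpha$ is bounded by a constant, we simply solve.

We maintain a set $S$ and remove a candidate only when it is rejected at a tolerance of at least $\diam(S)/A$. If a test would empty $S$, we keep one member and stop. If a best candidate is ever rejected in this way, all members of $S$ at that moment lie within $Ad_*$ of it. The task is thus complete once
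\begin{equation}\label{eq:done}
\diam(S)\le Ad_* ,
\end{equation}
because every remaining candidate then has error at most $(1+A)d_*$.

\emph{Pairwise bound.} Take two members at distance $D=\diam(S)>0$. Divide the time up to their largest separation into $\lfloor A/5\rfloor$ nearly equal windows. In one of them their distance grows by more than $4D/A$. A pair test at tolerance $D/A$ removes one of the two. Repeating costs $O(N+NT/\alpha)$.

For the third bound, we may assume that $A\ge1280L$, since otherwise that bound has order at least $T$. We proceed in three phases.

\emph{A coarse anchor.} On a separate copy of the library, run the pairwise procedure with $5M$ in place of $A$. Each test can be confined to one cell, because some cell or initial part of a cell carries growth at least $D/M$. This gives a candidate $v_o$ with $d_o\le6Md_*$.

\emph{The relevant scale.} For each $j$ with $D_j=\norm{v_j-v_o}>0$, call a window \emph{good for $j$} if the distance from $v_j$ to $v_o$ grows there by more than $8D_j/A$. Suppose that no window inside a single cell is good for $j$, and let $g$ dyadic grid windows be good for it. The time up to the largest separation is a union of at most $L$ dyadic windows and part of a cell. Bisecting good windows partitions it into at most $L+1+g$ windows that are not good. Hence $g\ge A/8-L-1\ge A/16$.

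Select each dyadic window independently with probability $16\log(4N)/A$. With probability at least $3/4$, every such $j$ has a selected good window. With probability at least $1/2$, the selected windows contain $O(ML^2/A)$ cells in total. A family with both properties therefore exists. It depends only on the library, and we fix one.

Starting from the full library, process the candidates in decreasing order of $D_j$. For candidate $j$, perform a pair test from $v_o$ at tolerance $2D_j/A$, using a good window that is selected or lies in one cell. Reuse the outcome if that window has already been simulated. If $j$ is rejected, remove it. This is permitted because $\diam(S)\le2D_j$. Otherwise $o$ is rejected, and we end the phase without removing either. At that point
\[
\diam(S)\le2D_j<Ad_o\le6MAd_* .
\]
If this never happens, only copies of $v_o$ remain and we are done.

\emph{Halving.} Apply Lemma~\ref{lem:halve} up to $L+3$ times, each time with $R=\diam(S)$. This gives Eq.~\eqref{eq:done}.

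The three phases perform $O(N)$ tests. Those confined to one cell use $O(N)=O(M/\alpha)$ cells, and the others use $O(ML^6/\sqrt A)$ cells. The number of queries is therefore $O(N+TL^6/\sqrt\alpha)$.
\end{proof}

\section{Discussion}

A finite library does reduce the physics needed for a decision, provided that the decision has a multiplicative tolerance. For strongly monotone equations, the reduction is by a factor of order $\alpha^2$ until the cost of searching the library takes over. For nonexpansive dynamics, a small set of short simulations certifies the ranking. Theorem~\ref{thm:steady} also supports the architecture of~\cite{LL}: scoring against a shared proxy is optimal in query count, up to the stated logarithms. To obtain a worst-case guarantee, the anchor has to respond to what the physics has already revealed.

These results have limits. They count queries rather than arithmetic, assume exact evaluations and compare candidates with the solution of the stated discrete problem. The stability assumptions are global and need not hold for Burgers or compressible-flow discretizations. The lower bounds are worst-case statements in unrestricted dimension or for time-dependent steps, so a particular PDE may admit faster methods. The constants and logarithms have not been optimized.

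Two gaps remain. For large libraries in Theorem~\ref{thm:time}, the coefficient of $T$ lies between $\alpha^{-1}$ and $\alpha^{-1/2}$, up to logarithms, and we have not determined it. In Theorem~\ref{thm:steady}, randomization cannot help by more than a constant factor when the resolution term dominates, but we do not know whether it lowers the search term. The analogous question for variational inequalities is raised in~\cite{Loginov}.

\section{Methods}

This section proves the lower bounds. A library with fewer than $N$ members is padded with duplicates. At least one query is always necessary, since the solution may equal either of two distinct candidates. In each theorem the two terms can be proved separately, because their maximum is at least half their sum.

\subsection*{A hidden chain gives the resolution term}

We use a randomly rotated chain with dead zones, a device from oracle lower bounds in optimization~\cite{NY,WS}. Put $\gamma=(\kappa-1)/(\kappa+1)$, and let $k\ge1$ satisfy
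\begin{equation}\label{eq:chainlength}
\gamma^k>\frac{\alpha^2-1}{\alpha^2+1}.
\end{equation}
Fix a unit vector $e\in\mathbb R^n$. Choose a uniformly random orthonormal family $a_1,\dots,a_k$ in $e^\perp$ and an independent uniform sign $s$. Put $B=(1-\gamma^2)^{-1/2}$, let $\Pi$ project onto the centred ball of radius $2B$, and let $\phi(z)=\operatorname{sgn}(z)(|z|-\tau)_+$. Define
\[
\Theta(x)=a_1+\gamma\sum_{j<k}\phi(\ip{a_j}{\Pi x})\,a_{j+1}
+\gamma\Bigl[\gamma\ip e{\Pi x}+s\sqrt{1-\gamma^2}\,\phi(\ip{a_k}{\Pi x})\Bigr]e .
\]
This map is $\gamma$-Lipschitz, so $F(x)=(x-\Theta(x))/(1-\gamma)$ satisfies Eq.~\eqref{eq:class}. For $\tau=0$, its zero is
\[
u=\sum_{j=1}^k\gamma^{j-1}a_j+sB\gamma^ke,\qquad\norm u=B .
\]
Take the candidates $\pm Be$. The squared errors of $sBe$ and $-sBe$ are $2B^2(1-\gamma^k)$ and $2B^2(1+\gamma^k)$, whose ratio exceeds $\alpha^2$. A positive $\tau$ moves the zero by at most $\tau\sqrt k/(1-\gamma)$. Fix $\tau>0$, independently of $n$, so small that a successful selection must still identify $s$.

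Fix the random seed of an algorithm that makes $k$ queries. In a reference run, answer query $t$ after deleting from $\Theta$ all terms containing $\phi(\ip{a_j}{\Pi x})$ with $j\ge t$. This answer involves only $a_1,\dots,a_t$, and the whole run is independent of $s$. The query $x_t$ depends only on $a_1,\dots,a_{t-1}$. Given these vectors, each later $a_j$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Markov's inequality gives
\[
\Pr\bigl(|\ip{a_j}{\Pi x_t}|\ge\tau\bigr)\le\frac{4B^2}{\tau^2(n-k)}
\qquad(j\ge t).
\]
Outside these at most $k^2$ events, the deleted terms vanish near each query, so the real and reference runs coincide. The success probability is thus below $2/3$ for large $n$. No $k$ satisfying Eq.~\eqref{eq:chainlength} suffices. Since $\log(1/\gamma)\le2/(\kappa-1)$, at least $c\mathcal R$ queries are needed.

\subsection*{Nested simplices give the search term}

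For $N=2$ there is nothing to prove. Otherwise put $m=\min\{N,\lfloor\sqrt{\kappa/320}\rfloor\}\ge3$, $G=10m$ and $w=1/(4m)$. We work in $E=\{x\in\mathbb R^m:\sum_jx_j=0\}$ with the vertices $c_j=e_j-m^{-1}\mathbf 1$. They satisfy $\norm{c_j}\le1$ and $\ip{c_j}x=x_j$ on $E$. Also
\begin{equation}\label{eq:max}
\max_jx_j\ge\norm x/m\qquad(x\in E),
\end{equation}
because $\norm x^2=\sum_j(-x_j)(\max_lx_l-x_j)\le m\norm x\max_lx_l$.

\paragraph{A monotone priority rule.}
Fix an order of the indices, written as $1,\dots,m$ for convenience. Put $z_j=x_j-jw/m$, $z_{\max}=\max_jz_j$, $b_0=0$ and
\[
b_j=\Bigl(1-\frac{z_{\max}-\max_{l\le j}z_l}{w}\Bigr)_+,\qquad
\pi_j=b_j-b_{j-1},\qquad h(x)=\sum_j\pi_jc_j .
\]
Then $\pi$ is a probability vector supported on indices up to the first maximizer of $z$. We have $z_j-wb_j\le z_{\max}-w$, with equality when $\pi_j>0$. Thus $\pi$ is supported on maximizers of $z_j-wb_j$, and
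\begin{equation}\label{eq:nearmax}
\ip{h(x)}x\ge\max_jx_j-2w .
\end{equation}
Let $\Delta$ denote a difference between two points of $E$. Adding the two maximizing inequalities and using $\Delta b_m=0$ gives
\begin{equation}\label{eq:coco}
\ip{\Delta h}{\Delta x}=\ip{\Delta\pi}{\Delta x}
\ge w\sum_j\Delta\pi_j\,\Delta b_j=\frac w2\norm{\Delta\pi}^2=\frac w2\norm{\Delta h}^2 .
\end{equation}

\paragraph{Planting a zero.}
Let $i$ be the last index in the order. Let $\chi(x)$ equal one for $\norm x\le5G$, equal zero for $\norm x\ge9G$, and be affine in $\norm x$ between these radii. Define
\[
H=G\chi h\ \text{ on }U=\{\pi_i=0\}\cup\{\norm x\ge9G\},\qquad
H=-2c_i\ \text{ on }\mathcal B=\{\norm{x-c_i}\le1/G\}.
\]
We claim that $U$ and $\mathcal B$ are disjoint and that, on their union,
\begin{equation}\label{eq:compatible}
\ip{\Delta H}{\Delta x}\ge\frac2\kappa\norm{\Delta H}^2-\frac12\norm{\Delta x}^2 .
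\end{equation}
This is clear for two points of $\mathcal B$. For $x,x'\in U$, write $\Delta H=G\chi(x)\Delta h+G\,\Delta\chi\,h(x')$. The second summand has norm at most $\norm{\Delta x}/4$. By Eq.~\eqref{eq:coco} and $\kappa\ge320m^2$,
\[
\ip{\Delta H}{\Delta x}\ge\tfrac54\chi(x)\norm{\Delta h}^2-\tfrac14\norm{\Delta x}^2,\qquad
\tfrac2\kappa\norm{\Delta H}^2\le\tfrac54\chi(x)^2\norm{\Delta h}^2+\tfrac1{4\kappa}\norm{\Delta x}^2,
\]
which proves the inequality in this case.

Now let $x\in U$ and $x'\in\mathcal B$, so that $\norm{\Delta H}\le G+2$. If $\norm x\ge5G$, then $\norm{\Delta H}\le\norm{\Delta x}/4$, which suffices. Otherwise $\chi(x)=1$ and $\ip{h(x)}{c_i}=-1/m$. Equations~\eqref{eq:max} and~\eqref{eq:nearmax} give
\[
\ip{Gh(x)+2c_i}{x-c_i}\ge(10\norm x-5)+10-2\norm x-2\ge3 .
\]
Replacing $x-c_i$ by $x-x'$ loses at most $(G+2)/G\le2$. Hence $\ip{\Delta H}{\Delta x}\ge1\ge2(G+2)^2/\kappa$. In both cases $x\ne x'$, and the claim follows.

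Put $F(x)=2x+H(x)$. Equation~\eqref{eq:compatible} and $\kappa\ge16$ imply
\begin{equation}\label{eq:strong}
\ip{\Delta F}{\Delta x}\ge\norm{\Delta x}^2+\norm{\Delta F}^2/\kappa .
\end{equation}
This says exactly that $F(x)-\kappa x/2$ is Lipschitz with constant $(\kappa^2/4-\kappa)^{1/2}$. Kirszbraun's theorem~\cite{Kirszbraun} states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We therefore obtain an operator on $E$ that satisfies Eq.~\eqref{eq:strong}, and hence Eq.~\eqref{eq:class}. It equals $2x$ for $\norm x\ge9G$ and $2(x-c_i)$ on $\mathcal B$.

\paragraph{Nesting.}
Let $\sigma=1/(20G^2)$. Given a second operator $F'$ that satisfies Eq.~\eqref{eq:strong} and equals $2x$ for $\norm x\ge9G$, replace $F$ on $\mathcal B$ by $\sigma F'((x-c_i)/\sigma)$. The old and new formulas agree where $1/(2G)\le\norm{x-c_i}\le1/G$. The Lipschitz form of Eq.~\eqref{eq:strong} is a local property, so it is preserved.

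Nest $k=\lfloor\log N/\log m\rfloor$ such operators, with last indices $i_1,\dots,i_k$. The zero is $\sum_{l=1}^k\sigma^{l-1}c_{i_l}$. These $m^k\le N$ distinct points form the library. Since $d_*=0$, a selection with any finite $\alpha$ must identify all $k$ indices.

\paragraph{The adversary.}
The adversary spends $m-2$ queries on each level, starting with the outermost. It expresses each query in the coordinates of the current level and appends to the order an unlisted index with the largest coordinate $x_j$. Because of the offsets $jw/m$, this index has a strictly larger value of $z$ than every index placed later. In a neighbourhood of the query, $\pi$ is therefore supported on listed indices and is independent of the rest of the order.

That neighbourhood lies in $U$, so deeper levels do not alter it. The germ of the final operator at the query is thus already determined, and the adversary returns it. After $m-2$ queries it completes the order arbitrarily and moves to the next level. At the last level it leaves the final two indices undecided. Two different zeros are then consistent with all $k(m-2)$ answers. Hence at least
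\[
k(m-2)+1\ge c\min\{N,\sqrt\kappa\log N/\log\kappa\}
\]
queries are necessary. This completes the proof of Theorem~\ref{thm:steady}.

\subsection*{Hidden translations give the evolution bounds}

Work on the real line with $u(0)=0$. Every step is the identity or a translation.

First let $m=\min\{N,T\}$, and let $v_j(t)$ equal one for $t\ge j$ and zero otherwise, for $1\le j\le m$. Let one uniformly random step in $\{1,\dots,m\}$ translate by one. Exactly one candidate has zero error, and it must be found. With $k$ queries the success probability is at most $(k+1)/m$, so $\Omega(m)$ queries are needed.

Next let $w=\lfloor T/\lceil\alpha\rceil\rfloor$. We may assume $w\ge1$. Form $\lceil\alpha\rceil$ consecutive blocks of $w$ steps. In each block, one independently and uniformly chosen step translates by a common uniform sign. The two candidates equal plus or minus the number of completed blocks. Their errors are at most $1$ and at least $2\alpha$, so the sign must be identified. Until a translation is found, the answers are independent of the sign. An algorithm with $k$ queries finds one with probability at most $k/w$, so $\Omega(w)$ queries are needed. This completes the proof of Theorem~\ref{thm:time}.

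Finally, take the single candidate $v\equiv0$. Its error is zero if all steps are the identity, and one if a single hidden step translates by one. Distinguishing these cases with probability $2/3$ takes $\Omega(T)$ queries. The same bound therefore applies to any estimate of the error within a finite factor.

\end{document}
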